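\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\newcommand{\ExL}{\mathcal E_{L,\bar L}}

\title{\bf Fairness-Aware Fisher Consistency and Calibration:\\ Short Proofs from a Descent Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair classifiers are often trained on a difference of two surrogate risks, one for accuracy and one for fairness. Song, Yang, Chang, Lu and Liu recently characterized the Fisher consistency of such objectives by derivatives at the origin. They also proved a calibration inequality whose calibration function is invertible exactly in the consistent case. This paper gives short, self-contained proofs of both theorems under slightly weaker hypotheses. The starting point is an identity that expresses the cost of a wrong-sign prediction as the largest descent of the conditional risk from the origin in the correct direction. The characterization then amounts to reading off three coefficients, for demographic parity and equal opportunity at once, and invertibility follows from one finite subcover. The same identity yields explicit bounds for the logistic, hinge and exponential losses without computing a conditional minimizer.
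\end{abstract}

\section{Introduction}\label{sec:intro}

Classifiers used in lending, hiring and similar decisions are commonly required to treat demographic groups comparably. Two standard requirements are \emph{Demographic Parity (DP)} \citep{dwork} and \emph{Equal Opportunity (EO)} \citep{hardt}. \citet{menon} showed that relaxed versions of both lead to a difference of two cost-sensitive risks. In practice the 0--1 losses in such objectives are replaced by surrogates \citep{zafar}, and one needs to know what this replacement preserves. Two questions arise:
\begin{enumerate}[label=\textbf{Q\arabic*.}]
\item \textbf{(Consistency):} Which pairs of surrogates lead to the decisions that are optimal for the original objective?
\item \textbf{(Calibration):} When does a small surrogate excess risk force a small original excess risk?
\end{enumerate}

Without a fairness term, these questions were answered by \citet{bartlett} for margin losses, by \citet{steinwart} in a general framework, and by \citet{scott10,scott12} for asymmetric costs. \citet{wu} obtained related bounds for the fairness measure alone. For the combined objective, the answers are the two main results of \citet[Theorems 14 and 17]{song}.

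Their proofs follow the plan of \citet[Theorems 1 and 4]{scott10}. The plan becomes much longer in the fair setting, where losses enter with both signs and the conditional probabilities range over a planar set. For Q1, they analyze the decision boundary once for DP and once for EO. For Q2, they prove that the wrong-sign excess is lower semicontinuous, that it attains its minimum on each level set of a discriminant, and that these minima are again lower semicontinuous. They then apply Carath\'eodory's theorem and a subsequence argument to the closed convex hull of an epigraph.

This paper proves both theorems without these steps. Write $C_p(t)$ for the conditional surrogate risk of a score $t$ at the conditional probabilities $p=(\eta,\bar\eta)$, $D(p)$ for the discriminant whose sign is the optimal decision, and $H(p)$ for the wrong-sign excess. The argument has three components:
\begin{itemize}
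\item \textbf{A descent identity.} Whenever $C_p$ is convex,
\[
H(p)=\sup_{s\ge0}\,\bigl[C_p(0)-C_p(sD(p))\bigr].
\]
No consistency is assumed, so this one formula serves for necessity, sufficiency and calibration.
\item \textbf{The discriminant as a coordinate.} For both criteria, $C_p'(0)=a+b(\eta-\alpha)+cD(p)$, where $\alpha$ is the accuracy cost parameter and $a,b,c$ are constants. The six conditions of \citet{song} are the DP and EO forms of $a=b=0>c$.
\item \textbf{One finite subcover.} A score that gives descent at $p$ also gives descent near $p$. For a consistent pair on a compact domain, this yields for each $\delta>0$ an inequality $|D|\le\delta+NH$, and invertibility follows at once.
\end{itemize}

Several underlying ideas are classical. For losses already known to be calibrated, the formula $H=C(0)-\inf C$ appears in \citet{bartlett}, \citet[Theorem 5]{scott10} and \citet{mao}, and \citet{song} use it as well. The identity above is its unconditional version. Testing consistency by the sign of $C'(0)$ also goes back to \citet{bartlett} and \citet{scott10}. Compactness is used to make calibration uniform in \citet{zhang} and \citet[Theorem 6]{scott10}, and the passage from uniform calibration to a positive convex minorant appears in \citet{zhang} and \citet{steinwart}. None of these results is invoked below. The two theorems belong to \citet{song}; the contribution here is the shorter route to them.

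\section{Preliminaries}\label{sec:prelim}

\subsection{Fairness-Aware Classification}

Let $X$ be a feature, $Y\in\{-1,1\}$ a label and $A\in\{-1,1\}$ a sensitive attribute. A measurable score $f$ predicts $1$ when $f(X)>0$ and $-1$ otherwise. This is the \emph{attribute-blind} setting. The \emph{attribute-aware} setting is obtained by using $(X,A)$ as the feature.

Fix cost parameters $\alpha,\bar\alpha\in(0,1)$ and a trade-off $\lambda\ge0$. For EO, also fix $\pi=\mathbb P(Y=1)>0$ and put $r=\lambda/\pi$. Let $\bar\E$ stand for $\E$ under DP and for $\E[\,\cdot\mid Y=1]$ under EO. With
\[
U_\alpha(y,t)=(1-\alpha)\mathbf 1\{y=1,\ t\le0\}+\alpha\mathbf 1\{y=-1,\ t>0\},
\]
the \emph{fairness-aware risk} is
\[
\mathcal R^{\alpha,\bar\alpha}(f)=\E\,U_\alpha(Y,f(X))-\lambda\,\bar\E\,U_{\bar\alpha}(A,f(X)).
\]

\subsection{Surrogate Losses}

A \emph{surrogate pair} consists of Borel functions $L,\bar L:\{-1,1\}\times\mathbb R\to\mathbb R$ with $L\ge0$. Its \emph{partial losses} are $L_{\pm1}=L(\pm1,\cdot)$ and $\bar L_{\pm1}=\bar L(\pm1,\cdot)$, and its risk is
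\[
\mathcal R^{L,\bar L}(f)=\E\,L(Y,f(X))-\lambda\,\bar\E\,\bar L(A,f(X)).
\]
The two excess risks are
\[
\Ex(f)=\mathcal R^{\alpha,\bar\alpha}(f)-\inf_g\mathcal R^{\alpha,\bar\alpha}(g),
\qquad
\ExL(f)=\mathcal R^{L,\bar L}(f)-\inf_g\mathcal R^{L,\bar L}(g),
\]
with infima over all measurable scores whose risk is defined. We allow $\ExL(f)=+\infty$ and exclude only expressions of the form $\infty-\infty$.

\section{Fisher Consistency for Fairness-Aware Classification}\label{sec:fc}

We first put DP and EO in a common pointwise form, and then state the descent identity and the characterization. Their proofs are in the Appendix.

\subsection{Fairness-Aware Conditional Risk}

Let $\eta(x)=\mathbb P(Y=1\mid X=x)$. The criterion determines a second probability $\bar\eta$ and an affine weight $w$:
\begin{align*}
\text{DP:}\quad&\bar\eta(x)=\mathbb P(A=1\mid X=x), & w(\eta)&=\lambda;\\
\text{EO:}\quad&\bar\eta(x)=\mathbb P(A=1\mid X=x,Y=1), & w(\eta)&=r\eta.
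\end{align*}
For $p=(\eta,\bar\eta)\in[0,1]^2$, set
\begin{equation}\label{eq:C}
C_p(t)=\eta L_1(t)+(1-\eta)L_{-1}(t)-w(\eta)\bigl[\bar\eta\bar L_1(t)+(1-\bar\eta)\bar L_{-1}(t)\bigr]
\end{equation}
and $C_p^*=\inf_tC_p(t)$. Write $p(x)=(\eta(x),\bar\eta(x))$. Conditioning on $X$ gives $\mathcal R^{L,\bar L}(f)=\E\,C_{p(X)}(f(X))$. As usual, this risk can be minimized pointwise (Lemma~\ref{lem:inf}), so
\begin{equation}\label{eq:excess}
\ExL(f)=\E\bigl[C_{p(X)}(f(X))-C^*_{p(X)}\bigr].
\end{equation}

For the pair $(U_\alpha,U_{\bar\alpha})$, the conditional risk \eqref{eq:C} equals $(1-\alpha)\eta-w(\eta)(1-\bar\alpha)\bar\eta$ when $t\le0$, and $\alpha(1-\eta)-w(\eta)\bar\alpha(1-\bar\eta)$ when $t>0$. The first value minus the second is the \emph{discriminant}
\begin{equation}\label{eq:D}
D(p)=\eta-\alpha-w(\eta)(\bar\eta-\bar\alpha).
\end{equation}
Thus $\Ex(f)=\E\,e_{p(X)}(f(X))$, where the conditional excess $e_p(t)$ satisfies
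\begin{equation}\label{eq:dichotomy}
\text{either}\quad e_p(t)=0,\qquad\text{or}\quad e_p(t)=|D(p)|\ \text{ and }\ tD(p)\le0.
\end{equation}

\subsection{Fairness-Aware Fisher Consistency}

A set $\K\subseteq[0,1]^2$ is \emph{well posed} if $C_p^*>-\infty$ for all $p\in\K$. On such a set, the \emph{wrong-sign excess}
\[
H(p)=\inf_{t:\,tD(p)\le0}C_p(t)-C_p^*
\]
is finite and nonnegative, and it vanishes wherever $D$ does.

\begin{definition}[\citealp{song}]
The pair $(L,\bar L)$ is \emph{fairness-aware Fisher consistent (FAFC)} on a well-posed set $\K$ if $H(p)>0$ at every $p\in\K$ with $D(p)\ne0$.
\end{definition}

\begin{lemma}[Descent Identity]\label{lem:descent}
If $C_p$ is convex and bounded below, then
\[
H(p)=\sup_{s\ge0}\,\bigl[C_p(0)-C_p(sD(p))\bigr].
\]
\end{lemma}

In the convex case, FAFC therefore says that some score of the correct sign does better than the score $0$. Differentiating at $0$ leads to the answer to Q1. From now on, $L_{\pm1}'$ and $\bar L_{\pm1}'$ denote derivatives at $0$.

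\begin{theorem}\label{thm:fc}
Let $\lambda>0$, and let $\K$ be a well-posed set containing a neighborhood of $(\alpha,\bar\alpha)$. Suppose that the four partial losses are differentiable at $0$ and that $C_p$ is convex for all $p\in\K$. Put $m=\bar\alpha\bar L_1'+(1-\bar\alpha)\bar L_{-1}'$. Then FAFC on $\K$ is equivalent to {\rm(D1)--(D3)} under DP, and to {\rm(E1)--(E3)} under EO:
\begin{align*}
&\mathrm{(D1)}\ \ L_1'<L_{-1}',
&&\mathrm{(E1)}\ \ \bar L_1'<\bar L_{-1}',\\
&\mathrm{(D2)}\ \ L_1'-L_{-1}'=\bar L_1'-\bar L_{-1}',
&&\mathrm{(E2)}\ \ L_1'-L_{-1}'=\bar L_1'-\bar L_{-1}'+rm,\\
&\mathrm{(D3)}\ \ \alpha L_1'+(1-\alpha)L_{-1}'=\lambda m,
&&\mathrm{(E3)}\ \ \alpha L_1'+(1-\alpha)L_{-1}'=r\alpha m.
\end{align*}
The conditions remain sufficient without the neighborhood assumption.
\end{theorem}

This contains Theorem 14 of \citet{song}, which also assumes convex partial losses and strictly convex $C_p$. Those extra assumptions are not essential to their argument either.

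\begin{remark}[Attribute-aware setting]\label{rem:aware}
Here $\bar\eta=\mathbf 1\{A=1\}$, so $\K\subseteq[0,1]\times\{0,1\}$. As in \citet[Remark 15]{song}, the equivalence still holds if the neighborhood assumption is replaced by the following one: for each $j\in\{0,1\}$, the function $D(\cdot,j)$ vanishes at an interior point $\eta_j$ of $\{\eta:(\eta,j)\in\K\}$. Appendix~\ref{app:fc} covers this case too.
\end{remark}

\section{Calibration Inequality for Fairness-Aware Classification}\label{sec:cal}

We turn to Q2. In this section, $\K$ is a compact well-posed set containing a zero of $D$. Put $B=\max_\K|D|$, and for $\epsilon\in[0,B]$ let
\[
\nu(\epsilon)=\inf\{H(p):p\in\K,\ |D(p)|=\epsilon\},\qquad\inf\emptyset=+\infty.
\]
The \emph{calibration function} is the Fenchel--Legendre biconjugate $\psi=\nu^{**}$ on $[0,B]$, that is, the supremum of the affine functions lying below $\nu$. Unwinding the definition of $\nu$ removes the level sets:
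\begin{equation}\label{eq:psi}
\psi(\epsilon)=\sup\bigl\{\ell(\epsilon):\ \ell\text{ affine},\ \ \ell(|D(p)|)\le H(p)\text{ for all }p\in\K\bigr\}.
\end{equation}

\begin{theorem}\label{thm:cal}
For every surrogate pair, every $\lambda\ge0$ and every such $\K$, the following hold.
\begin{enumerate}
\item If $p(X)\in\K$ almost surely, then $\psi(\Ex(f))\le\ExL(f)$ for every measurable $f$.
\item Suppose that $C_p$ is convex for all $p\in\K$. Then $\psi$ is invertible, that is, one-to-one on $[0,B]$, if and only if $(L,\bar L)$ is FAFC on $\K$.
\end{enumerate}
\end{theorem}

This contains Theorem 17 of \citet{song}, where $\K$ is also connected and contains the particular zero $(\alpha,\bar\alpha)$ of $D$. As in that theorem, no differentiability is assumed. The present form applies directly in both feature settings.

\begin{remark}[Continuity]
The proof shows that $\psi$ is finite and convex, so it is continuous on $(0,B)$. At the endpoints, the chord bounds it above and \eqref{eq:psi} bounds it below, which gives continuity there. An invertible $\psi$ is therefore an increasing homeomorphism onto $[0,\psi(B)]$.
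\end{remark}

\section{Application to Common Surrogate Losses}\label{sec:app}

This section is not needed for the two theorems. It shows that inserting a single score into the descent identity already gives explicit bounds, with no compactness assumption. The calculation is the familiar one-step descent estimate from smooth optimization.

\begin{proposition}\label{prop:explicit}
Let the partial losses be convex and differentiable at $0$, and let them satisfy the three conditions of Theorem~\ref{thm:fc} for the chosen criterion. Suppose that $p(X)$ lies almost surely in a well-posed set $\K$ on which $C_p$ is convex. Put
\[
\kappa=\bar L_{-1}'-\bar L_1'>0,\qquad
\omega(s)=\max_{y=\pm1,\ t=\pm s}\bigl[L_y(t)-L_y(0)-tL_y'\bigr]\ge0.
\]
Then $\kappa s\,\Ex(f)-\omega(s)\le\ExL(f)$ for every $s\ge0$ and every measurable $f$.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:abc} in the Appendix, $C_p'(0)=-\kappa D(p)$. The functions $\bar L_{\pm1}$ lie above their tangents at $0$ and have nonpositive coefficients in \eqref{eq:C}. Hence
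\[
C_p(0)-C_p(t)\ge\kappa tD(p)-\omega(|t|).
\]
Take $t=\pm s$ with the sign of $D(p)$. Lemma~\ref{lem:descent} gives $H\ge\kappa s|D|-\omega(s)$ on $\K$, the case $D=0$ being trivial. Now apply Eq.~\eqref{eq:linear} to $\ell(x)=\kappa sx-\omega(s)$.
\end{proof}

\begin{example}
Take $\bar L_1(t)=-(1-\bar\alpha)t$ and $\bar L_{-1}(t)=\bar\alpha t$. Then $\kappa=1$ and $m=0$, and under either criterion the conditions reduce to $L_1'=-(1-\alpha)$ and $L_{-1}'=\alpha$. Assume that $p(X)$ lies in a well-posed set, and write $\Ex=\Ex(f)$.
\begin{itemize}
\item \emph{Logistic loss:} $\alpha=\frac12$ and $L_y(t)=\log(1+e^{-yt})$. Here $\omega(s)\le s^2/8$, and $s=4\Ex$ gives $2\Ex^2\le\ExL(f)$.
\item \emph{Hinge loss:} $L_1(t)=(1-\alpha)(1-t)_+$ and $L_{-1}(t)=\alpha(1+t)_+$. Here $\omega(1)=0$, so $\Ex\le\ExL(f)$.
\item \emph{Exponential loss:} $\alpha=\frac12$ and $L_y(t)=\frac12e^{-yt}$. Here $\omega(s)=\frac12(e^s-1-s)$, and $s=\log(1+2\Ex)$ gives $(\frac12+\Ex)\log(1+2\Ex)-\Ex\le\ExL(f)$.
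\end{itemize}
The first two bounds have the constants found by \citet{song}. For the exponential loss under attribute-aware EO with $\bar\alpha=\frac12$, they obtain $0.95\,\Ex^2\le\ExL(f)$ when $\lambda\le\pi$. The third bound needs no such restriction on $\lambda$, although theirs is stronger for large $\Ex$.
\end{example}

\section{Conclusion}

For a convex conditional risk, the wrong-sign excess is the descent available from the origin in the correct direction. Both main theorems of \citet{song} follow quickly from this fact: the characterization by differentiating at the origin, and the invertibility criterion by choosing finitely many descent scores. As in the original work, the conditional risk must be bounded below, and the two equivalences are proved only when it is convex.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2006)]{bartlett}
P.~L. Bartlett, M.~I. Jordan and J.~D. McAuliffe (2006).
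Convexity, classification, and risk bounds.
\emph{Journal of the American Statistical Association} 101, 138--156.

\bibitem[Dwork et~al.(2012)]{dwork}
C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold and R.~Zemel (2012).
Fairness through awareness.
\emph{Innovations in Theoretical Computer Science}, 214--226.

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, E.~Price and N.~Srebro (2016).
Equality of opportunity in supervised learning.
\emph{Advances in Neural Information Processing Systems} 29.

\bibitem[Mao et~al.(2024)]{mao}
A.~Mao, M.~Mohri and Y.~Zhong (2024).
A universal growth rate for learning with smooth surrogate losses.
arXiv:2405.05968.

\bibitem[Menon and Williamson(2018)]{menon}
A.~K. Menon and R.~C. Williamson (2018).
The cost of fairness in binary classification.
\emph{Conference on Fairness, Accountability and Transparency}, 107--118.

\bibitem[Scott(2010)]{scott10}
C.~Scott (2010).
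Calibrated surrogate losses for classification with label-dependent costs.
arXiv:1009.2718.

\bibitem[Scott(2012)]{scott12}
C.~Scott (2012).
Calibrated asymmetric surrogate losses.
\emph{Electronic Journal of Statistics} 6, 958--992.

\bibitem[Song et~al.(2026)]{song}
C.~Song, Y.~Yang, X.~Chang, X.~Lu and Y.~Liu (2026).
Surrogate losses for fairness-aware classification: Fisher consistency and calibration.
arXiv:2611.01613.

\bibitem[Steinwart(2007)]{steinwart}
I.~Steinwart (2007).
How to compare different loss functions and their risks.
\emph{Constructive Approximation} 26, 225--287.

\bibitem[Wu et~al.(2018)]{wu}
Y.~Wu, L.~Zhang and X.~Wu (2018).
Fairness-aware classification: Criterion, convexity, and bounds.
arXiv:1809.04737.

\bibitem[Zafar et~al.(2015)]{zafar}
M.~B. Zafar, I.~Valera, M.~Gomez Rodriguez and K.~P. Gummadi (2015).
Fairness constraints: Mechanisms for fair classification.
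arXiv:1507.05259.

\bibitem[Zhang(2004)]{zhang}
T.~Zhang (2004).
Statistical analysis of some multi-category large margin classification methods.
\emph{Journal of Machine Learning Research} 5, 1225--1251.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
If $D(p)=0$, both sides vanish. Otherwise, let $I_-$ and $I_+$ be the infima of $C_p$ on the half-lines $tD(p)\le0$ and $tD(p)\ge0$. Both half-lines contain $0$, and a convex function cannot fall below its value at $0$ on both sides of $0$. Hence $\max(I_-,I_+)=C_p(0)$, and
\[
H(p)=I_--\min(I_-,I_+)=\max(I_-,I_+)-I_+=C_p(0)-I_+.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fc}}\label{app:fc}

\begin{proof}
The convex function $s\mapsto C_p(sD(p))$ falls below $C_p(0)$ at some $s>0$ exactly when its derivative at $0$ is negative. By Lemma~\ref{lem:descent}, FAFC is therefore equivalent to
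\begin{equation}\label{eq:sign}
D(p)\,C_p'(0)<0\quad\text{for all }p\in\K\text{ with }D(p)\ne0.
\end{equation}
Differentiating \eqref{eq:C} gives
\[
C_p'(0)=\alpha L_1'+(1-\alpha)L_{-1}'+(\eta-\alpha)(L_1'-L_{-1}')
-w(\eta)\bigl[m+(\bar\eta-\bar\alpha)(\bar L_1'-\bar L_{-1}')\bigr].
\]
Substitute $w(\eta)(\bar\eta-\bar\alpha)=\eta-\alpha-D(p)$ from \eqref{eq:D}. Since $w$ is affine, with slope $w'=0$ for DP and $w'=r$ for EO, we obtain
\begin{equation}\label{eq:abc}
C_p'(0)=a+b(\eta-\alpha)+cD(p),
\end{equation}
where
\[
c=\bar L_1'-\bar L_{-1}',\qquad
b=L_1'-L_{-1}'-c-w'm,\qquad
a=\alpha L_1'+(1-\alpha)L_{-1}'-w(\alpha)m.
\]
Under either criterion, the three conditions of the theorem say that $c<0$, $b=0$ and $a=0$. For DP, note that (D1) means $c<0$ once (D2) holds.

\emph{Necessity.} Since $w(\alpha)>0$, for all small $u$ and $d$ the point
\[
p=\Bigl(\alpha+u,\ \bar\alpha+\frac{u-d}{w(\alpha+u)}\Bigr)
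\]
lies in $\K$, and it has $D(p)=d$. By \eqref{eq:sign}, $a+bu+cd$ is negative for small $d>0$ and positive for small $d<0$. Letting $d\to0$ shows that $a+bu=0$ for all small $u$. So $a=b=0$, and then $c<0$.

\emph{Sufficiency.} If $a=b=0>c$, then $D(p)C_p'(0)=cD(p)^2$, which gives \eqref{eq:sign}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:aware}]
Only necessity changes. The affine function $D(\cdot,j)$ is not identically zero, since it has slope $1$ for DP and equals $-\alpha$ at $0$ for EO. It therefore changes sign at $\eta_j$, and \eqref{eq:sign} and \eqref{eq:abc} give $a+b(\eta_j-\alpha)=0$ for $j=0,1$. From $\eta_j-\alpha=w(\eta_j)(j-\bar\alpha)$ and $w(\eta_j)>0$ we get $\eta_0<\alpha<\eta_1$. Again $a=b=0$, and then $c<0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal}}

\begin{proof}
\emph{Part 1.} Let $\ell$ be affine, with $\ell(0)\le0$ and $\ell(|D|)\le H$ on $\K$. In both cases of \eqref{eq:dichotomy}, $\ell(e_p(t))\le C_p(t)-C_p^*$ for $p\in\K$. Taking expectations and using \eqref{eq:excess},
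\begin{equation}\label{eq:linear}
\ell(\Ex(f))\le\ExL(f).
\end{equation}
Every $\ell$ in \eqref{eq:psi} satisfies $\ell(0)\le0$, because $\K$ contains a point where $D=H=0$. Also $\Ex(f)\in[0,B]$ by \eqref{eq:dichotomy}. Taking the supremum over $\ell$ proves Part 1.

\emph{Part 2.} By \eqref{eq:psi}, $\psi$ is convex and nonnegative, and $\psi(|D|)\le H<\infty$ on $\K$. In particular $\psi(0)=0$ and $\psi(B)<\infty$. Convexity then gives $\psi(x)\le(x/y)\psi(y)<\infty$ for $0<x<y\le B$. So $\psi$ is one-to-one exactly when it is positive on $(0,B]$. Such positivity implies FAFC, because $H\ge\psi(|D|)$.

Conversely, assume FAFC and fix $\epsilon\in(0,B]$. For $t\in\mathbb R$ and integers $n\ge1$, let
\[
V_{t,n}=\bigl\{p\in\K:\ tD(p)>0,\ \ |D(p)|<n\,[C_p(0)-C_p(t)]\bigr\}.
\]
These sets are open in $\K$, since $D(p)$ and $C_p(t)$ are polynomials in $p$ for fixed $t$. By FAFC and Lemma~\ref{lem:descent}, they cover the compact set $\{p\in\K:|D(p)|\ge\epsilon/2\}$. By the same lemma, $|D|<nH$ on $V_{t,n}$. If $N$ is the largest $n$ in a finite subcover, then
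\[
|D|\le\epsilon/2+NH\quad\text{on }\K.
\]
Thus $\ell(x)=(x-\epsilon/2)/N$ is allowed in \eqref{eq:psi}, and $\psi(\epsilon)\ge\epsilon/(2N)>0$.
\end{proof}

\subsection{A Useful Lemma}

The following standard fact is part of the setup in \citet{song}. We include a proof for completeness.

\begin{lemma}\label{lem:inf}
For every surrogate pair, $\inf_g\mathcal R^{L,\bar L}(g)=\E\,C^*_{p(X)}$ in $[-\infty,\infty)$.
\end{lemma}

\begin{proof}
The range of $(L_1,L_{-1},\bar L_1,\bar L_{-1})$ is a subset of $\mathbb R^4$, so it is separable. Hence there are $t_1,t_2,\dots$ with $C_p^*=\inf_jC_p(t_j)$ for all $p$. Let $g_n(x)$ be the first minimizer of $C_{p(x)}$ among $t_1,\dots,t_n$. Then $g_n$ is measurable, and the bounded variables $C_{p(X)}(g_n(X))$ decrease to $C^*_{p(X)}$. Monotone convergence gives the inequality $\le$, and $C_p(t)\ge C_p^*$ gives the reverse.
\end{proof}

\end{document}
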